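# Nearly Tight Round Complexity of Deterministic Distributed Nash Equilibrium Searching in Strongly Monotone Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how many communication rounds $n$ players on a connected graph need to find a variational generalized Nash equilibrium. As in the work of Lu, Jing, and Wang, the pseudo-gradient is $\mu$-strongly monotone, and each player's partial gradient is $\gamma$-Lipschitz in the actions of the others. Algorithms are deterministic, learn the costs through polynomially many local queries per round, and may send arbitrary messages. For $n^{-1/7}\le\gamma/\mu\le n^{1/7}$, we prove that reducing a unit error to $\varepsilon\le1/200$ takes $n^{o(1)}(\gamma/\mu)W\ln(1/\varepsilon)$ rounds on every graph. Here $W$ is the largest value of $\Delta\sqrt s$ such that two sets of $s$ players lie at distance $\Delta$. The lower bound needs only scalar actions and makes no linear-span assumption. For fixed $\mu$ and $\varepsilon$, we also show that the coupling order $\gamma=O(1/\sqrt n)$ assumed by Lu, Jing, and Wang is exactly the range in which the number of rounds on a complete graph stays bounded.**

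***Index Terms*—Communication complexity, distributed algorithm, lower bound, Nash equilibrium (NE), noncooperative game.**

## I. Introduction

When a game is played over a network, a player's cost may depend on actions that it cannot observe. The players must then exchange information to find a Nash equilibrium (NE), or a generalized NE (GNE) if they share constraints.

Many algorithms are available for this task. Gossip was used in [2], and leader-following consensus in [3]. In [1], Lu, Jing, and Wang treated general games with private and coupled constraints. They assumed a $\mu$-strongly monotone pseudo-gradient and a per-player coupling constant $\gamma<2\sqrt{\mu/n}$. They obtained an $O(1/\ln t)$ bound on a weighted squared error and left the reduction of communication costs open. Geometric rates under Lipschitz assumptions were later obtained in, e.g., [4] and [5].

Lower bounds are less developed. In [6] and [7], bounds linear in the condition number were derived from quadratic games in which coordinates can only be discovered one after another. In [8] and [9], the links of such a *chain* were assigned alternately to two groups of nodes, and [10] applied this device to variational inequalities. In [11], the communication cost of distributed saddle problems was studied, together with a method for multiplayer games. Limits caused by noisy channels were considered in [12]. The chains in these works are quadratic, and their dimension grows with the number of rounds.

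This leaves the role of the number of players unclear. The factor $\sqrt n$ in [1] arises from adding up $n$ per-player Lipschitz estimates, and there is reason to suspect that this is wasteful. A linear chain with $N$ links needs strength of order $N\mu$ in each link, so its Frobenius norm is of order $N^{3/2}\mu$. With scalar actions, the available Frobenius norm is only $\sqrt n\gamma$, so the chain stops at length $(\sqrt n\gamma/\mu)^{2/3}$. For bilinear games with row-wise bounds, an analogous exponent $2/3$ was recently attained by an algorithm [13].

We show that no such improvement is possible for deterministic algorithms in general games. The contributions are as follows.

1) We prove a lower bound that is nearly linear in $\sqrt s\gamma/\mu$, until this quantity approaches $s$, whenever the graph has two separated sets of $s$ players. It holds with scalar actions, unrestricted messages, and many adaptive local queries per round. To our knowledge, no earlier bound has these features. The hard games are nonlinear: the force along the chain is a probability vector, so all links share one Lipschitz budget.

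2) For $n^{-1/7}\le\gamma/\mu\le n^{1/7}$, we match the lower bound on every connected graph up to a factor $n^{o(1)}$. The resulting graph parameter is determined neither by the diameter nor by the spectral gap.

3) We deduce that the order $1/\sqrt n$ in the coupling condition of [1] is the largest for which the number of rounds on a complete graph is bounded independently of $n$.

Several tools are borrowed. Hidden random directions go back to [14], alternation between two groups to [8] and [9], and the Lipschitz extension formula to [15]. The exponent $1+1/\ln N$ and the center-of-gravity method are classical [16]. The upper bounds use Tseng's correction [17], nested proximal steps in the spirit of sliding [18], [19], and region growing [20].

Section II gives the model, Section III the results and proofs, and Section IV examples. Section V concludes.

## II. Preliminaries

### A. Notations

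The Euclidean norm is $\|\cdot\|$, the closed Euclidean ball is $\mathbb B(x,r)$, and $a^+=\max(a,0)$. For a graph $\mathcal G$ on $\mathcal V=\{1,\dots,n\}$, $n\ge3$, we write $D$ for the diameter and put

$$W=\max_{\emptyset\ne S,T\subset\mathcal V}\ \operatorname{dist}(S,T)\sqrt{\min\{|S|,|T|\}}.$$

This is a weighted form of Gromov's separation distance [21].

A point $x\in\mathcal K$ solves $\mathrm{VI}(F,\mathcal K)$ if $F(x)^T(x'-x)\ge0$ for all $x'\in\mathcal K$. If $\mathcal K$ is nonempty, compact, and convex, and $F$ is continuous and $\nu$-strongly monotone, there is exactly one solution $x$ [22, Th. 2.3.3]. If $x'$ solves $\mathrm{VI}(F',\mathcal K)$, adding the two inequalities gives

$$\nu\|x-x'\|\le\|F(x')-F'(x')\|.\tag{1}$$

*Lemma 1 [23], [24]:* The following statements hold.

1) If $v\in\mathbb R^s$ has independent uniform $\pm1/\sqrt s$ entries and $\|e\|\le1$, then $\Pr(|v^Te|>t)\le2\exp(-st^2/2)$.
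2) For an $s\times k$ matrix with such entries and $k\le s$, all singular values are within $C(\sqrt k+2)/\sqrt s$ of $1$ with probability at least $1-2e^{-4}$. Here $C$ is an absolute constant.
3) A half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

### B. Problem Formulation

Player $i$ has an action $x_i\in\Omega_i\subset\mathbb R^m$ and a cost $J_i(x_i,x_{-i})$. With $\Omega=\prod_i\Omega_i$, the feasible set is

$$\chi=\{x\in\Omega:\ c^Tx=d,\ g_i(x_i)\le0\text{ for all }i\}.$$

The pseudo-gradient $\Psi(x)$ stacks the vectors $\nabla_{x_i}J_i(x)$.

*Assumption 1:* Each $\Omega_i$ is compact and convex, each $g_i$ is convex and differentiable, and $\chi\neq\emptyset$. Each $J_i$ is continuous, and is convex and differentiable in $x_i$ for every $x_{-i}\in\mathbb R^{(n-1)m}$.

*Assumption 2:* The map $\Psi$ is $\mu$-strongly monotone on $\Omega$. For every $i$ and $x_i\in\Omega_i$, the map $\nabla_{x_i}J_i(x_i,\cdot)$ is $\gamma$-Lipschitz on $\mathbb R^{(n-1)m}$.

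*Assumption 3:* The communication graph $\mathcal G$ is undirected and connected.

These assumptions make $\Psi$ continuous on $\Omega$. The solution $x^*$ of $\mathrm{VI}(\Psi,\chi)$ is the variational GNE, which is the point sought in [1]. We put $\kappa=\gamma/\mu$ and normalize the initial error by assuming $\|x^*\|\le1$.

*Problem 1:* Given $0<\varepsilon\le1/200$, each player $i$ must output $\hat x_i$ so that $\|\hat x-x^*\|\le\varepsilon$.

*Remark 1:* The setting of [1] adds the condition $\gamma<2\sqrt{\mu/n}$. Multiplying all costs by a small constant enforces it without changing $\kappa$ or $x^*$. Our lower bounds therefore hold within that setting.

### C. Distributed Algorithms

Player $i$ knows $\mathcal G,\mu,\gamma,\varepsilon,c,d,\Omega_i$, and $g_i$. It learns its cost by *queries*: it chooses an estimate $w\in\mathbb R^{(n-1)m}$ and receives the whole function $J_i(\cdot,w)$. One query thus supplies values, partial gradients, exact best responses, and exact proximal steps against $w$.

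In a *round*, each player reads the messages that its neighbors sent in the preceding round, makes at most $Q\ge1$ adaptive queries, and sends messages to its neighbors. Computation, memory, and messages are unrestricted, but all rules are deterministic. Let $R$ be the least number of rounds in which some algorithm solves Problem 1 for all games with the given parameters.

*Remark 2:* The model covers sampled implementations of the continuous-time algorithm of [1] that evaluate finitely many gradients between exchanges. Some limit on access to $J_i$ is needed, since otherwise the players could send their entire cost functions.

## III. Main Results

We begin with the main result.

*Theorem 1:* Under Assumptions 1–3, let $n^{-1/7}\le\kappa\le n^{1/7}$ and $Q\le\exp(n^{1/50})$. There are absolute constants $c_1,C_1,n_0>0$ such that, for $n\ge n_0$,

$$\frac{c_1}{\ln^2n}\le\frac{R}{\kappa W\ln(1/\varepsilon)}\le e^{C_1\sqrt{\ln n}\,\ln\ln n}.$$

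It follows from two bounds that hold in wider ranges.

*Theorem 2:* There is an absolute constant $c_0\in(0,1)$ with the following property. Under Assumptions 1–3, let $S$ and $T$ be sets of $s$ players each, at distance $\Delta\ge1$. Let $N\ge64$ be an even integer with

$$N\ln N\le c_0\kappa\sqrt s,\qquad N\ln^2N\,\ln(nQ)\le c_0s.\tag{2}$$

Then

$$R>\frac{N\Delta}{2}\left(1+\left\lfloor\frac{\ln(1/(200\varepsilon))}{5\ln N}\right\rfloor\right)\ge\frac{N\Delta\ln(1/\varepsilon)}{20\ln N}.\tag{3}$$

For $m=1$, the hard games have $\chi=[-1,1]^n$, a unique NE, and partial gradients that are $(\gamma+2\mu)$-Lipschitz in all variables.

*Theorem 3:* Under Assumptions 1–3, let $K=1+\kappa\sqrt n$. The following bounds hold already for $Q=1$, with absolute constants.

1) $R=O\big(D\min\{K\ln(1/\varepsilon),\ nm\ln(K/\varepsilon)\}\big)$.
2) If $\kappa\le n$, then $R\le e^{O(\sqrt{\ln n}\,\ln\ln n)}(D+\kappa W)\ln(1/\varepsilon)$.

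Two lemmas prepare the proof of Theorem 2. The first constructs a chain on the probability simplex $\mathcal P\subset\mathbb R^N$. Write $\ell=\ln N>4$ and

$$\|h\|_*^2=\ell^{-2}\|h\|_1^2+\|h\|^2.$$

*Lemma 2:* There is a continuous map $M:\mathcal P\to\mathbb R^N$ with

$$(M(p)-M(p'))^T(p-p')\ge\|p-p'\|_*^2/200\tag{4}$$

such that, for $z\in\mathbb R^N$, the solution $p(z)$ of $\mathrm{VI}(M+z,\mathcal P)$ satisfies:

1) if $p_l(z)>0$, then $z_l\le\min_jz_j+10$;
2) if $z_j=\dots=z_N=0$, then $p_l(z)=0$ for all $l>j$.

*Proof:* Let $q=1+1/\ell$ and $\pi_j=p_j+N^{-2}$. Define

$$P_j=\sum_{l\ge j}p_l,\qquad E_j=\sum_{l\ge j}\pi_l^q,\qquad B_j=E_j\pi_j^{q-1},$$

$$M_j(p)=B_j-2(P_j+P_{j+1})+3j/N,$$

where $P_{N+1}=0$. Since $e^{-2}\le\pi_j^{q-1}\le\sqrt2$, we have

$$0\le B_j\le2(P_j+1/N).\tag{5}$$

Take $h$ with $\sum_jh_j=0$, and put $H_j=\sum_{l\ge j}h_l$. The middle term of $M$ contributes nothing to $h^TM'(p)h$, because

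$$\sum_jh_j(H_j+H_{j+1})=\sum_j(H_j^2-H_{j+1}^2)=H_1^2=0.$$

With $f_j=\pi_j^{q-1}h_j$, it follows that

$$h^TM'(p)h=q\sum_{j\le l}f_jf_l+\frac1\ell\sum_jE_j\pi_j^{q-2}h_j^2.$$

The first sum equals $\frac12(\sum_jf_j)^2+\frac12\|f\|^2$, which is at least $\|h\|^2/(2e^4)$. For the second, the bounds $E_1\le e$ and $E_N\ge e^{-2}N^{-2}$ give

$$\sum_j\frac{\pi_j^{2-q}}{E_j}\le e^4\sum_j\frac{\pi_j^q}{E_j}\le e^4\Big(1+\ln\frac{E_1}{E_N}\Big)\le3e^4\ell.$$

By the Cauchy–Schwarz inequality, $\sum_jE_j\pi_j^{q-2}h_j^2\ge\|h\|_1^2/(3e^4\ell)$. As $3e^4<200$, integration along a segment proves (4).

The vector $p(z)$ is supported on the indices that minimize $M_j(p(z))+z_j$. By (5), $-4\le M_j\le6$, which proves 1). If $l\ge2$ is the last index of the support, then $P_{l+1}=0$, and (5) gives

$$M_l-M_{l-1}=B_l-B_{l-1}+2P_{l-1}+3/N\ge1/N.$$

Hence $z_{l-1}>z_l$, which proves 2). ∎

Now let $m=1$. Call $\Phi:\mathbb R^n\to\mathbb R^n$ *admissible* if, for all $x,x'$,

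$$(\Phi(x)-\Phi(x'))^T(x-x')\le\tfrac12\|x-x'\|^2,\qquad\|\Phi(x)-\Phi(x')\|_\infty\le\tfrac\kappa2\|x-x'\|.\tag{6}$$

Associate with $\Phi$ the game with $\Omega_i=[-1,1]$, $g_i\equiv-1$, $c=0$, $d=0$, and

$$J_i(x)=\mu x_i^2-2\mu\int_0^{x_i}\Phi_i(t,x_{-i})\,dt.$$

Its pseudo-gradient is $2\mu(x-\Phi(x))$. By (6), it satisfies Assumptions 1 and 2 and has the additional properties in Theorem 2. A fixed point of $\Phi$ in $\Omega$ is its unique NE.

A query by player $i$ amounts to reading $\Phi_i$ on a line parallel to the $i$th axis. We speak of *running an algorithm on* $\Phi$ in this sense, extending its rules arbitrarily to answers that no admissible map produces. Put $\Lambda=800N$, $\theta=N^{-5}$, and $\tau=N\Delta/2$.

*Lemma 3:* Suppose that (2) holds with $c_0$ sufficiently small. For every $\tau$-round algorithm, there are an admissible $\Phi$ and a point $b$ with $\|b\|\le400\sqrt N$ such that:

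1) $\Phi(x)=0$ for $\|x\|\ge\Lambda$, and $\Phi\equiv b$ on $\mathbb B(b,\theta\Lambda)$;
2) in the run on $\Phi$, the output and all queried lines are at distance greater than $4\sqrt N$ from $b$.

*Proof:* Set

$$\beta=100N,\qquad\eta=\frac1{300\ell\sqrt N},\qquad\psi(x)=\min\Big\{1,\Big(2-\frac{\|x\|}{4\beta}\Big)^+\Big\}.$$

By (2), $s\eta^2\ge\ln(nQ)/(90000c_0)$. In particular, $\eta\ge1/\sqrt s$.

*Step 1: Levels.* Let $\phi(i)=\min\{\operatorname{dist}(i,S),\Delta\}$. For odd $j$, put $U_j=S$ and $\phi_j=\phi$. For even $j$, put $U_j=T$ and $\phi_j=\Delta-\phi$. Thus $\phi_j=0$ on $U_j$. Define

$$t_j(i)=(j-1)\Delta+\phi_j(i),\qquad\text{so that}\qquad t_{j+1}(i)-t_j(i)=2\phi_{j+1}(i)\ge0.$$

For a round $t\in\{0,\dots,\tau-1\}$, the *level* of $(i,t)$ is the number of $j\ge1$ with $t_j(i)\le t$. Levels have three properties.

- Every level is at most $N/2$.
- If $i'$ is $i$ or a neighbor of $i$, the level of $(i',t-1)$ is at most that of $(i,t)$. This holds because $|\phi(i)-\phi(i')|\le1$.
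- A player $i\in U_{j+1}$ never has level $j$. Indeed, $t_{j+1}(i)=t_j(i)$ if $j\ge1$, and $t_1(i)=0$ if $j=0$.

*Step 2: A simulated run.* Draw independent vectors $v_1,\dots,v_N$, where $v_j$ has independent uniform $\pm1/\sqrt s$ entries on $U_j$ and is zero elsewhere. Let $V=[v_1,\dots,v_N]$.

We execute the pairs $(i,t)$ in order of level, and in order of time within a level. By Step 1, this respects the flow of information. A query by player $i$ at level $j$ is answered with the restriction to the queried line of

$$x\mapsto\beta\psi(x)\sum_{l\le j}p_l\big(z_1(x),\dots,z_j(x),0,\dots,0\big)\,v_{l,i}.\tag{7}$$

The functions $z_j$ are defined as the run proceeds. Once all levels below $j$ have been executed, let $A_j$ consist of the origin and all lines queried at those levels. If $j>N/2$, include the output as well. Set

$$\xi_j(x)=\inf_{a\in A_j}\{v_j^Ta+\eta\|x-a\|\},\qquad z_j(x)=v_j^Tx-\xi_j(x).$$

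The infimum is finite because the lines are parallel to axes and $\eta\ge\|v_j\|_\infty$. Hence $\xi_j$ is $\eta$-Lipschitz. The sets $A_j$ increase with $j$ and equal a common set $A$ for $j>N/2$. By induction, $A_j$ depends only on $v_1,\dots,v_{j-1}$.

Each $A_j$ consists of at most $nQ\tau+2\le n^3Q$ lines or points. Differences of points from two of these lie in a subspace of dimension at most three. Condition on $v_1,\dots,v_{j-1}$, and apply Lemma 1, part 1), with $t=\eta/2$ to an orthonormal basis of each such subspace. Outside an event of probability at most $6n^7Q^2e^{-s\eta^2/8}<1/2$, we obtain

$$|v_j^T(a-a')|\le\eta\|a-a'\|\quad\text{for all }j\text{ and }a,a'\in A_j.\tag{8}$$

The odd and even columns of $V$ have disjoint supports. Applying Lemma 1, part 2), to these two blocks shows that the singular values of $V$ lie in $[1/2,3/2]$ with probability at least $1-4e^{-4}$. Fix an outcome with this property and (8).

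By (8), $z_j=0$ on $A_j$. Moreover, $z=(z_1,\dots,z_N)$ satisfies

$$\|z(x)-z(x')\|\le(3/2+\eta\sqrt N)\|x-x'\|\le2\|x-x'\|.\tag{9}$$

Let $x$ lie on a line queried by player $i$ at level $j$. Then $z_l(x)=0$ for $l\ge j+1$, so Lemma 2 gives $p_l(z(x))=0$ for $l>j+1$. Also $v_{j+1,i}=0$ by Step 1. Thus (7) is the $i$th component of $\beta\psi(x)Vp(z(x))$. The simulation is therefore the true run on every map that agrees with $\beta\psi Vp(z(\cdot))$ on $A$.

*Step 3: The fixed point.* The map $p(\cdot)$ is continuous by (1) and (4), and $\|Vp\|\le1$ on $\mathcal P$. Brouwer's theorem gives a point $b\in\mathbb B(0,\beta)$ with

$$b=\beta Vp^*,\qquad p^*=p(z(b)).$$

Since $\|p^*\|\ge1/\sqrt N$, we have $\|b\|\ge50\sqrt N$. Put $y=\|b\|^2/\beta\ge25$ and $\zeta=\min_jz_j(b)$. Lemma 2 and $\xi_j(0)=0$ give

$$y=p^{*T}V^Tb\le\zeta+10+\eta\|b\|\le\zeta+\tfrac25y+\tfrac1{10}y.$$

Hence $\zeta\ge y/2\ge12.5$. By (9),

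$$2\|b\|\ge\sqrt N\zeta\ge\frac{\|b\|^2}{200\sqrt N},$$

so $\|b\|\le400\sqrt N$. For $a\in A$, the last $N/2$ coordinates of $z(a)$ vanish. Therefore

$$\|b-a\|\ge\tfrac12\sqrt{N/2}\,\zeta>4\sqrt N.\tag{10}$$

*Step 4: Flattening near $b$.* Let $\rho(x)=\eta(4\sqrt N-\|x-b\|)^+$. Define $\tilde p(x)$ as the point $p\in\mathcal P$ such that, for all $p'\in\mathcal P$,

$$(M(p)+z(x))^T(p'-p)+\rho(x)\big(\|p'-p^*\|_1-\|p-p^*\|_1\big)\ge0.\tag{11}$$

Uniqueness follows from (4). Existence follows from Brouwer's theorem applied to

$$p\mapsto\arg\min_{p'\in\mathcal P}\big\{(M(p)+z(x))^Tp'+\rho(x)\|p'-p^*\|_1+\tfrac12\|p'-p\|^2\big\}.$$

Set $\Phi(x)=\beta\psi(x)V\tilde p(x)$. By (10), $\rho=0$ on $A$, so Step 2 and (10) prove 2).

If $\|x-b\|\le\eta\sqrt N$, then $\|z(x)-z(b)\|_\infty\le2\eta\sqrt N\le\rho(x)$. In that case $p^*$ solves (11) and $\psi(x)=1$, so $\Phi(x)=b$. Since $\theta\Lambda=800N^{-4}\le1/(300\ell)=\eta\sqrt N$ and $\Lambda=8\beta$, statement 1) follows.

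*Step 5: Admissibility.* Let $u=x-x'$ and $h=\tilde p(x)-\tilde p(x')$. Add (11) at $x$ and at $x'$, each tested at the other solution. As $\rho$ and all $\xi_j$ are $\eta$-Lipschitz, (4) gives

$$\|h\|_*^2/200\le-(Vh)^Tu+2\eta\|h\|_1\|u\|.\tag{12}$$

First, maximizing over $\|h\|_1$ yields

$$(Vh)^Tu\le2\eta\|h\|_1\|u\|-\frac{\|h\|_1^2}{200\ell^2}\le200\ell^2\eta^2\|u\|^2\le\frac{\|u\|^2}{4\beta}.$$

Second, the right side of (12) is at most $(3/2+2\eta\ell)\|h\|_*\|u\|\le2\|h\|_*\|u\|$. Hence $\|h\|_1\le400\ell\|u\|$.

Now write

$$\Phi(x)-\Phi(x')=\beta\psi(x)Vh+\beta(\psi(x)-\psi(x'))V\tilde p(x').$$

The function $\psi$ is $1/(4\beta)$-Lipschitz and takes values in $[0,1]$. Each term therefore has inner product at most $\|u\|^2/4$ with $u$. The entries of $V$ are bounded by $1/\sqrt s$, so (2) also gives

$$\|\Phi(x)-\Phi(x')\|_\infty\le\frac{400\ell\beta+1/4}{\sqrt s}\|u\|\le\frac\kappa2\|u\|.$$

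This proves (6). ∎

*Proof of Theorem 2:* It suffices to treat $m=1$, since further coordinates can be given the separate cost $\mu\|\cdot\|^2$. Let $r_0$ be the integer part in (3), and consider an algorithm with $(r_0+1)\tau$ rounds. Shorter algorithms can be padded with idle rounds.

Put $\sigma_r=\theta^r/(800\sqrt N)$. We construct admissible maps $\Phi^r$ and points $b_r$ with two properties:

- $\Phi^r\equiv b_r$ on $\mathcal B_r=\mathbb B(b_r,\sigma_r\Lambda)$;
- no line queried in the first $r\tau$ rounds on $\Phi^r$ meets $\mathcal B_r$.

Start with $\Phi^0=0$ and $b_0=0$. Given $\Phi^r$, consider maps of the form

$$\Phi^{r+1}(x)=\Phi^r(x)+\sigma_r\Phi\big((x-b_r)/\sigma_r\big),$$

where $\Phi(x)=0$ for $\|x\|\ge\Lambda$. The first $r\tau$ rounds are identical for all these maps. With that history and $\Phi^r$ fixed, the next $\tau$ rounds form an algorithm that queries $\Phi$ in the coordinates $(x-b_r)/\sigma_r$. Its output is the rescaled final output if $r=r_0$, and zero otherwise. Choose $\Phi$ and $b$ by Lemma 3, and set $b_{r+1}=b_r+\sigma_rb$.

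The map $\Phi^{r+1}$ agrees with one admissible map on $\mathcal B_r$ and with another outside the interior of $\mathcal B_r$. Splitting a segment at the boundary sphere shows that it satisfies (6). Moreover, $\mathcal B_{r+1}\subset\mathcal B_r$ and $\theta\Lambda<4\sqrt N$, so Lemma 3 gives both properties for $r+1$.

Finally, $\|b_{r_0+1}\|\le\frac12\sum_r\theta^r<1$. Hence $b_{r_0+1}$ is the NE of the last game. Its distance from the output exceeds

$$4\sqrt N\sigma_{r_0}=\theta^{r_0}/200\ge\varepsilon.$$

This proves the first inequality in (3). The second follows from $1+\lfloor y\rfloor\ge(1+y)/2$ for $y\ge0$ and from $5\ell\ge\ln200$. ∎

For the upper bound, we need a well-placed root. Given a player $o$, let $n(r)$ be the number of players at distance at least $r$ from $o$.

*Lemma 4:* There is a player $o$ such that $r\sqrt{n(r)}\le6W\log_2n$ for all $r>0$.

*Proof:* Put $\delta=W\sqrt{8/n}$. Any two sets of at least $n/8$ players are within distance $\delta$.

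Start with $X=\mathcal V$ and repeat the following until $X$ is empty. Choose $i\in X$, and let $X_j$ be the set of players in $X$ within distance $j\delta$ of $i$. Take the least $j\ge0$ with $|X_{j+1}|\le2|X_j|$, so that $j\le\log_2n$. Call $X_j$ a core, and delete $X_{j+1}$ from $X$.

The cores contain at least $n/2$ players and are pairwise more than $\delta$ apart. If each had at most $n/4$ players, they could be split into two families with at least $n/8$ players each, which is impossible. Thus more than $n/4$ players lie within distance $\bar r=\delta\log_2n$ of some $o$.

For $r\le2\bar r$, the claim follows from $n(r)\le n$. For $r>2\bar r$, the players counted by $n(r)$ are at distance at least $r/2$ from this ball, so $W\ge(r/2)\sqrt{n(r)/4}$. ∎

*Proof of Theorem 3:* A root collects the constraints, performs all computations, and distributes the result. Collection and distribution take $O(D)$ rounds.

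1) Let $L=K\mu$. For $y\in\mathbb R^{nm}$, let $\Psi_y(x)$ stack the vectors $\nabla_{x_i}J_i(x_i,y_{-i})$. Then $\|\Psi(x)-\Psi_y(x)\|\le L\|x-y\|$ on $\Omega$. In $O(D)$ rounds, the root can compute

$$u=\arg\min_{x\in\chi}\Big\{\sum_iJ_i(x_i,y_{-i})+L\|x-y\|^2\Big\},\qquad w=2L(y-u)+\Psi(u)-\Psi_y(u).$$

Optimality of $u$ gives $w^T(u-x^*)\ge\Psi(u)^T(u-x^*)\ge\mu\|u-x^*\|^2$. Also, $w^T(y-u)\ge L\|y-u\|^2$ and $\|w\|\le3L\|y-u\|$. Hence

$$w^T(y-x^*)\ge\max\Big\{\frac{\|w\|^2}{9L},\ \frac\mu2\|y-x^*\|^2\Big\}.\tag{13}$$

The step $y\leftarrow y-w/(9L)$ therefore multiplies $\|y-x^*\|^2$ by at most $1-1/(18K)$. This gives the first term of the minimum.

For the second, start from $\mathbb B(0,2)$. Repeatedly take the centroid $y$ and keep the half-space $\{x:w^T(x-y)\le0\}$, stopping if $w=0$. By (13),

$$w^T(y-x^*)\ge\|w\|\,\|y-x^*\|/\sqrt{18K}.$$

As long as all centroids are farther than $\varepsilon'=\varepsilon/(18K)$ from $x^*$, the ball $\mathbb B(x^*,\varepsilon'/\sqrt{18K})$ survives. By Lemma 1, part 3), some centroid is within $\varepsilon'$ after $O(nm\ln(K/\varepsilon))$ cuts. Since (13) gives $\frac\mu2\|y-x^*\|\le\|w\|\le9L\|y-x^*\|$, the centroid with the smallest $\|w\|$ is within $\varepsilon$.

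2) Take the root from Lemma 4. Put $H=\lceil\sqrt{\ln n}\rceil$ and $r_k=n^{1-k/H}$. For $1\le k\le H$, let layer $\mathcal V_k$ contain the players whose distance from the root lies in $[r_k,r_{k-1})$. Add the root to $\mathcal V_H$, and define

$$L_k=\mu+\gamma\sqrt{|\mathcal V_1\cup\dots\cup\mathcal V_k|}.$$

To *refresh* layer $k$ at an anchor $a^k$, the root obtains and stores $J_i(\cdot,a^k_{-i})$ for $i\in\mathcal V_k$. This takes $O(\min\{r_{k-1},D\})$ rounds. By Lemma 4,

$$\min\{r_{k-1},D\}\,L_k/\mu\le D+9\kappa n^{1/H}W\log_2n.\tag{14}$$

Let $\lambda=H4^{H+1}$, $\nu_1=\mu$, $\nu_{k+1}=\lambda L_k$, and $G_k=2\cdot4^{H+1-k}$. Let $X_k(y)$ solve the variational inequality on $\chi$ with map $\Psi(x)+(\nu_k-\mu)x-y$. Then $X_1(0)=x^*$, and $X_k$ is $1/\nu_k$-Lipschitz by (1). Put

$$e_k(x)=\sum_{l<k}L_l\|x-a^l\|.$$

By downward induction, we construct procedures $\mathcal S_k(y,x)$ that leave $a^1,\dots,a^{k-1}$ unchanged and satisfy, with $\bar x=X_k(y)$,

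$$\|\mathcal S_k(y,x)-\bar x\|\le\tfrac14\|x-\bar x\|+G_ke_k(\bar x)/\nu_k.\tag{15}$$

For $k=H+1$, the root solves the variational inequality with $\Psi$ replaced by the gradient of the sum of the stored convex functions. This gradient differs from $\Psi$ at $\bar x$ by at most $e_{H+1}(\bar x)$. Since $\nu_{H+1}\ge2\mu$, (1) gives (15).

For $k\le H$, let $\alpha=\nu_k/\nu_{k+1}\le1$. The procedure $\mathcal S_k$ performs $\lceil3/\alpha\rceil$ outer steps and returns the last $x$. An outer step is as follows:

- set $y'=y+(\nu_{k+1}-\nu_k)x$ and $u=x$;
- repeat $\lceil\log_2(8/\alpha)\rceil$ times: refresh layer $k$ at $a^k=u$, then set $u\leftarrow\mathcal S_{k+1}(y',u)$;
- set $x\leftarrow u$.

To analyze one outer step, let $x'=X_{k+1}(y')$. Since $\bar x=X_{k+1}(y+(\nu_{k+1}-\nu_k)\bar x)$, we have $\|x'-\bar x\|\le(1-\alpha)\|x-\bar x\|$. By (15) for $k+1$ and $G_{k+1}/\lambda\le1/4$, each repetition replaces $\|u-x'\|$ by at most

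$$\tfrac12\|u-x'\|+G_{k+1}e_k(x')/\nu_{k+1}.$$

After the last repetition, therefore,

$$\|u-x'\|\le\tfrac\alpha4\|x-\bar x\|+2G_{k+1}e_k(x')/\nu_{k+1}.$$

The function $e_k$ is $(H\nu_k/\lambda)$-Lipschitz, and $2G_{k+1}H/\lambda\le1/4$. It follows that

$$\|u-\bar x\|\le(1-\alpha/2)\|x-\bar x\|+2G_{k+1}e_k(\bar x)/\nu_{k+1}.$$

Iterating this inequality $\lceil3/\alpha\rceil$ times proves (15).

One call of $\mathcal S_k$ makes at most $I\nu_{k+1}/\nu_k$ repetitions, where $I=4\lceil\log_2(8\lambda K)\rceil=O(\ln n)$. These ratios telescope, so one call of $\mathcal S_1$ refreshes layer $k$ at most $I^H\lambda L_k/\mu$ times. By (14), it takes $e^{O(\sqrt{\ln n}\ln\ln n)}(D+\kappa W)$ rounds. Since $e_1=0$, it suffices to apply $\mathcal S_1(0,\cdot)$ a total of $\lceil\log_4(1/\varepsilon)\rceil$ times, starting from zero. ∎

*Proof of Theorem 1:* Choose $S,T$ attaining $W$. Shrinking the larger set, we may assume that both have size $s$, so $W=\Delta\sqrt s\le D\sqrt s$.

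Splitting the players into halves gives $W\ge\sqrt{n/3}$. Taking the first and last $\lceil D/3\rceil$ vertices of a shortest path of length $D$ gives $W\ge(D/3)^{3/2}$. Hence

$$\sqrt s\ge W/D\ge W^{1/3}/3\ge n^{1/6}/4.$$

Consequently, $\kappa\sqrt s$, $\sqrt s/\kappa$, and $\kappa W/D$ are all at least $n^{1/42}/4$.

For large $n$, we have $D\le\kappa W$, so Theorem 3 gives the upper bound. Also for large $n$, the largest even integer $N\le c_0\kappa\sqrt s/\ln n$ lies in $[64,n]$ and satisfies (2). Then (3) gives the lower bound. ∎

*Remark 3:* Theorem 2 cannot be proved with quadratic games. If $m=1$ and $\Psi$ is affine, then $n$ queries reveal a player's partial gradient completely. With $Q=n$, such a game is solved in $O(D)$ rounds.

*Remark 4:* Determinism is used in Lemma 3, where the game is fitted to the finitely many lines that the algorithm queries. We do not claim the lower bound for randomized algorithms. The upper bounds count rounds only and do not control message size or computation.

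## IV. Examples

In these examples, $Q$ is polynomial in $n$.

*Example 1:* Let $\gamma=\mu$. This is close to the simulation in [1], whose data give $\mu=0.12$ and $\gamma\approx0.14$. By Theorem 1, the last column below equals $R/\ln(1/\varepsilon)$ up to a factor $n^{o(1)}$.

| Graph | Order of $D$ | Order of $W$ |
|---|---|---|
| Complete graph | $1$ | $n^{1/2}$ |
| Two equal cliques joined by an edge | $1$ | $n^{1/2}$ |
| Clique with a pendant path of length $n^{1/3}$ | $n^{1/3}$ | $n^{1/2}$ |
| Two equal cliques joined by a path of length $n^{1/3}$ | $n^{1/3}$ | $n^{5/6}$ |
| Square grid | $n^{1/2}$ | $n$ |
| Ring | $n$ | $n^{3/2}$ |

In the third row, any set larger than the path meets the clique, so two such sets are at distance at most one. The third and fourth graphs have diameters of the same order but different complexities. The second graph and the ring both have random-walk spectral gap of order $n^{-2}$, and their complexities also differ.

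*Example 2:* Fix $\mu$ and $\varepsilon$, and let $\mathcal G$ be complete. If $\sqrt n\gamma$ is bounded, then $R$ is bounded by Theorem 3. If $\sqrt n\gamma$ is unbounded, then every fixed even $N\ge64$ satisfies (2) for some $n$ with $s=\lfloor n/2\rfloor$, so $R$ is unbounded. Thus the order of the condition $\gamma<2\sqrt{\mu/n}$ in [1] marks exactly the range in which additional players cost no additional rounds, up to a constant.

*Example 3:* Complete graphs, rings, and square grids contain two sets of size of order $n$ at distance of order $D$. Let $m=1$ and $C/\sqrt n\le\kappa\le n^{O(1)}$, with $C$ a sufficiently large constant. Theorem 2 and the first part of Theorem 3 show that, on these graphs, $R$ equals

$$D\min\{n,\ \sqrt n\,\gamma/\mu\}\ln(1/\varepsilon)$$

up to factors polylogarithmic in $n$.

## V. Conclusion

We have bounded the number of rounds that deterministic query algorithms need for the strongly monotone games considered in [1]. For $n^{-1/7}\le\gamma/\mu\le n^{1/7}$ and polynomially many queries per round, the bounds agree on every connected graph up to $n^{o(1)}$. They show that the factor $\sqrt n$ obtained by adding per-player Lipschitz estimates reflects a real communication cost, even with scalar actions. Extending the lower bound to randomized algorithms and reducing the remaining gap to a polylogarithmic factor on all graphs are open problems.
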